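\documentclass[10pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}
\title[Distance $k$-graphs of hypercubes with growing $k$]{Distance $k$-graphs of hypercubes and $q$-Hermite polynomials of growing degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $-1<q<1$ we find the limiting spectral distribution, in probability, of the normalized Lee--Obata weighted distance $k$-graphs of the $n$-cube when $k\to\infty$ and $k^2/n\to\lambda<\infty$. Their approximation in law by $q$-Hermite polynomials of a $q$-gaussian variable holds uniformly in $k\le k_n$ if and only if $k_n=o(\sqrt n)$. For $\lambda>0$ the limit is described by a free circular noise.
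\end{abstract}

\maketitle

\section{Introduction}

Asymptotic spectral analysis asks which laws arise from the eigenvalues of growing graphs, and quantum probability has supplied many of the answers, see \cite{HO07}. The distance $k$-graph of the $n$-cube leads to the $k$-th Hermite polynomial of a gaussian variable \cite{Ob12}, and there are analogues for Cartesian and free powers of graphs \cite{HLO13,AG16}. Lee and Obata \cite{LO12} put weights on this graph by means of Speicher's random signs \cite{Sp92}. They proved that the resulting matrices $X_{n,k}$ converge jointly in moments, for almost every choice of signs, to the $q$-Hermite polynomials $H^q_k(G_q)$ of the $q$-gaussian variable of \cite{BS91}. In all these results $k$ is fixed.

In this paper $k$ grows with $n$. Let $-1<q<1$ and write $G_q=2\cos\Theta/\sqrt{1-q}$, where $\Theta$ has density $w/\pi$ on $[0,\pi]$. We show that if $k\to\infty$ and $k^2/n\to\lambda\in[0,\infty)$, then the eigenvalue distribution of $X_{n,k}$, normalized to have mean square one, converges weakly in probability to the law of
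\[
W_\lambda\big/\sqrt{w(\Theta)}.
\]
The convergence is joint with that of $X_{n,1}$ to $G_q$. Here $W_\lambda$ is bounded and independent of $\Theta$, and its law does not depend on $q$. This law is the arcsine law for $\lambda=0$, it tends to the semicircle law as $\lambda\to\infty$, and its fourth moment is
\[
\frac32+\frac\lambda2\int_0^1e^{-2\lambda t(1-t)}\,dt .
\]
It follows that the $q$-Hermite approximation in law extends to all $k=o(\sqrt n)$ and fails when $k^2/n\to\lambda\in(0,\infty)$. We do not treat the range $k/\sqrt n\to\infty$.

For commuting variables, elementary symmetric polynomials of growing degree were studied in \cite{MS82,EH88,Ma99}, and the scale $\sqrt n$ appears in \cite{EH88}. The recent norm convergence results for other models of $q$-gaussians \cite{CC26,BKNPW26} concern polynomials of bounded degree. We know of no earlier limit theorem for $X_{n,k}$ with $|q|<1$ and $k\to\infty$.

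The limit has infinite fourth moment, so the method of moments does not apply to $X_{n,k}$ itself. We apply it to a signed average of the $X_{n,j}$ over $j$ near $k$, which removes the contribution of the spectral edges of $X_{n,1}$. Two known ideas enter the analysis of this average. One is Kato's smoothness method \cite{Ka66}. The other is that long time averages can produce free noise, as in \cite{ALV02,ABDF}.

Section \ref{sec-pre} fixes the notation and defines $W_\lambda$. In section \ref{sec-mom} we express the moments of the weighted graphs through a mixed Fock model, whose behavior in large degree is studied in section \ref{sec-large}. The main theorem is proved in section \ref{sec-main}. For free probability we refer to \cite{NS06}.

\section{Preliminaries}\label{sec-pre}

We fix $q\in(-1,1)$ and $\varrho\in(|q|,1)$. We write $[j]_q=(1-q^j)/(1-q)$, $(z;q)_\infty=\prod_{j\ge0}(1-zq^j)$ and $(q)_a=\prod_{j=1}^a(1-q^j)=(1-q)^a[a]_q!$. The numbers $(q)_a$, $0\le a\le\infty$, are bounded above and away from $0$.

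\subsection{The $q$-gaussians and Wick products}

The following facts can be found in \cite{BKS97,EP03}. The creation operators on the $q$-Fock space over a real Hilbert space satisfy $\ell_q(v)^*\ell_q(v')-q\ell_q(v')\ell_q(v)^*=\la v,v'\ra$. The vacuum state is a trace on the algebra generated by the operators $s(v)=\ell_q(v)+\ell_q(v)^*$. Wick products are defined by $\W(\Omega)=1$ and
\begin{equation}\label{eq-wickrec}
\begin{split}
s(v)\W(v_1\otimes\cdots\otimes v_m)&=\W(v\otimes v_1\otimes\cdots\otimes v_m)\\
&\quad+\sum_{t=1}^m q^{t-1}\la v,v_t\ra\,\W(v_1\otimes\cdots\widehat{v_t}\cdots\otimes v_m).
\end{split}
\end{equation}
The \emph{Wick formula} says that the trace of a product of Wick products equals $\sum_\pi q^{\mathrm{cr}(\pi)}\prod_{\{a,b\}\in\pi}\la v_a,v_b\ra$. Here $\pi$ runs over the pairings which are \emph{inhomogeneous}, meaning that no pair lies inside one factor, and $\mathrm{cr}(\pi)$ is the number of crossings. We call the pairs \emph{chords}. For $q=0$ and a tensor $f$ of degree $m$ we have Bo\.zejko's inequality (see \cite{BiS98})
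\begin{equation}\label{eq-boz}
\norm{\W(f)}\le(m+1)\norm f .
\end{equation}

\subsection{The $q$-Hermite polynomials}

Let $H^q_0=1$, $H^q_1=y$ and $H^q_{j+1}=yH^q_j-[j]_qH^q_{j-1}$. For a unit vector $e$ we have $G_q=s(e)$ and
\begin{equation}\label{eq-normal}
H^q_m(s(e))=\W(e^{\otimes m})=\sum_{l+l'=m}\frac{(q)_m}{(q)_l(q)_{l'}}\,\ell_q(e)^l\ell_q(e)^{*l'} .
\end{equation}
We use some classical formulas, see \cite[Section 13.1]{Is05}. Put
\[
w(\theta)=2(q)_\infty\sin^2\theta\,|(qe^{2\ii\theta};q)_\infty|^2,\qquad d\mu=\pi^{-1}w(\theta)\,d\theta\ \text{ on }[0,\pi].
\]
If $\Theta$ has law $\mu$, then $2\cos\Theta/\sqrt{1-q}$ has the law of $G_q$. The polynomials $h_j(x)=H^q_j(2x/\sqrt{1-q})/\sqrt{[j]_q!}$ give an orthonormal basis of $L^2(\mu)$, and
\[
h_j(\cos\theta)=\sum_{l+l'=j}\alpha_{l,l'}e^{\ii(l-l')\theta},\qquad \alpha_{l,l'}=\frac{\sqrt{(q)_{l+l'}}}{(q)_l(q)_{l'}} .
\]
Let $U_j(\cos\theta)=\sin((j+1)\theta)/\sin\theta$. Taking differences of consecutive coefficients we get
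\begin{equation}\label{eq-hU}
h_j=\sum_{0\le l\le j/2}\big(c_l+O(\varrho^{j/2})\big)U_{j-2l},\qquad c_l=\frac{q^l}{(q)_l\sqrt{(q)_\infty}} .
\end{equation}
By Euler's identity $\sum_lz^l/(q)_l=1/(z;q)_\infty$, the function $c(\theta)=\sum_lc_le^{-2\ii l\theta}$ satisfies
\begin{equation}\label{eq-c}
|c(\theta)|^2=2\sin^2\theta/w(\theta).
\end{equation}
The $q$-Mehler formula says that $\Pi:h_j\mapsto q^jh_j$ is the Markov operator whose kernel with respect to $\mu$ is the smooth positive function
\[
\Pi(\theta,\theta')=\frac{(q^2;q)_\infty}{|(qe^{\ii(\theta+\theta')};q)_\infty(qe^{\ii(\theta-\theta')};q)_\infty|^2}.
\]
Let $\Pi_d$ be the image of $e^{\ii d\theta}$ under $\Pi$, and put $\sigma(\theta)=2\sin\theta/\sqrt{1-q}$. Since $w(0)=w(\pi)=0$, two integrations by parts and Fourier inversion give
\begin{equation}\label{eq-sigma}
\norm{\Pi_d}_\infty\le\frac C{1+d^2},\qquad \sum_{d\in\mathbb Z}e^{-\ii d\theta}\Pi_d(\theta)=2\Pi(\theta,\theta)w(\theta)=\sigma(\theta)^2 .
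\end{equation}

\subsection{The baby Fock model and the weighted graphs}

Let $\eps(i,j)=\eps(j,i)$, $i<j$, be independent signs of mean $q$. As in \cite{Bi97}, let $\gamma_1,\dots,\gamma_n$ be self-adjoint unitaries with $\gamma_i\gamma_j=\eps(i,j)\gamma_j\gamma_i$ for $i\ne j$. They act by left multiplication on the baby Fock space, which has the ordered products $\gamma_A$, $A\subset\{1,\dots,n\}$, as an orthonormal basis. The vacuum state $\tau^\eps_n(\gamma_A)=\delta_{A,\emptyset}$ is the normalized matrix trace. We put $\varphi_n=\E\tau_n^\eps$. The matrices of \cite{LO12} are
\[
X_{n,k}=n^{-k/2}\sum_{i_1,\dots,i_k\text{ distinct}}\gamma_{i_1}\cdots\gamma_{i_k}.
\]
They are real symmetric, and the $(A,B)$ entry vanishes unless $|A\triangle B|=k$. Thus $X_{n,k}$ is the adjacency matrix of a weighted distance $k$-graph of the $n$-cube. We set
\[
d_n(j)=\frac{n(n-1)\cdots(n-j+1)}{n^j},\qquad \bar X_j=\frac{X_{n,j}}{\sqrt{[j]_q!}},\qquad \widehat X_{n,k}=\frac{\bar X_k}{\sqrt{d_n(k)}}.
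\]
We will see that $\varphi_n(\widehat X_{n,k}^2)=1$. For operators, $\norm\cdot_s$ is the $L^s$-norm of the trace at hand and $\norm\cdot$ is the operator norm.

\subsection{The variables $W_\lambda$}

A pairing of $\{1,\dots,2m\}$ is \emph{indecomposable} if no proper nonempty initial segment is a union of pairs. Every pairing is uniquely a concatenation of indecomposable \emph{blocks}. Let $\kappa_m=1,2,10,74,\dots$ count the indecomposable pairings, and put
\[
\nu_\lambda(t)=\sum_{m\ge1}\kappa_m\lambda^m\frac{t^{2m-2}}{(2m-2)!},\qquad\lambda\ge0 .
\]
Let $\mathsf c$ be a free circular noise on $\{0<s<t<1\}$ with intensity $\nu_\lambda(t-s)\,ds\,dt$. Thus $\mathsf c(f)=\ell_0(f\oplus0)+\ell_0(0\oplus f)^*$ for real $f$ in the corresponding $L^2$-space. Define
\[
F_\lambda=1+\sum_{j\ge1}\ \int_{0<s_1<t_1<\cdots<s_j<t_j<1}\mathsf c(ds_1dt_1)\cdots\mathsf c(ds_jdt_j).
\]
The $j$-th integral is a free Wick product of degree $j$, and its kernel has squared norm at most $\nu_\lambda(1)^j/(2j)!$. So the series converges in norm by \eqref{eq-boz}. With a Haar unitary $u$ free from $\mathsf c$ we put
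\[
W_\lambda=\frac{e^{-\lambda/4}}{\sqrt2}\,(F_\lambda u+u^*F_\lambda^*).
\]
The same symbol denotes a classical random variable with this law, independent of $\Theta$.

\section{The distance $k$-graphs and a mixed Fock model}\label{sec-mom}

In a product of several $X_{n,k}$, the letters which occur exactly twice behave like $q$-gaussians. We will sum over them exactly and keep the other letters as spins.

Let $P=\{1,\dots,p\}$, whose elements we call \emph{marks}. Consider the real $L^2$-space of independent signs $(\omega_i)_{i\in P}$ of mean $q$. The vectors $e_S=\prod_{i\in S}\omega_i$ satisfy $\la e_S,e_{S'}\ra=q^{|S\triangle S'|}$. We write $e=e_\emptyset$. Let $\mathcal K$ be the tensor product of the $q$-Fock space over this space with the baby Fock space on $P$, and let $\Omega$ and $\psi$ be its vacuum vector and state. Put
\[
G=s(e)\otimes1,\qquad g_i=\mathcal F(\omega_i)\otimes\gamma_i,
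\]
where $\mathcal F(\omega_i)$ multiplies every tensor factor by $\omega_i$. The $g_i$ are self-adjoint unitaries with $g_i\ell_q(e_S)g_i=\ell_q(e_{S\triangle\{i\}})$. We write $g_A$ for their ordered products. If $y$ belongs to the $q$-gaussian algebra, then $\psi(yg_A)=\psi(y)\delta_{A,\emptyset}$ and $\psi(g_iyg_i)=\psi(y)$. Hence $\psi$ is a trace on the $C^*$-algebra generated by the $q$-gaussians and the $g_i$.

Let $v$ be a word in the alphabet $P\cup\{\circ\}$ with distinct marks $i_1,\dots,i_l$, in this order. Let $S_t$ be the set of marks preceding the $t$-th circle, and define
\[
\wick v=\W(e_{S_1}\otimes e_{S_2}\otimes\cdots)\,g_{i_1}\cdots g_{i_l}.
\]
For $A\subset P$ let $Z_j(A)$ be the sum of $\wick v$ over all such words of length $j$ whose set of marks is $A$. Moving the $g_i$ to the right and using the Wick formula, we get
\begin{equation}\label{eq-mixedwick}
\psi(\wick{v_1}\cdots\wick{v_r})=\tau_p^\eps(\gamma_v)\sum_\pi q^{\mathrm{cr}(\pi)+o(\pi)} .
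\end{equation}
Here $\gamma_v$ is the product of the $\gamma_i$ along the marks of $v_1\cdots v_r$, and $\pi$ runs over the inhomogeneous pairings of the circles. The number $o(\pi)$ counts the couples of a chord and a mark occurring an odd number of times between the ends of that chord.

Given sets $T_1,\dots,T_p\subset\{1,\dots,r\}$ of even size, we always write
\[
A_a=\{i:a\in T_i\},\qquad m=\tfrac12\textstyle\sum_i|T_i| .
\]

\begin{lem}\label{lem-moment}
If $k_1+\cdots+k_r=2N$, then
\begin{multline*}
\varphi_n(X_{n,k_1}\cdots X_{n,k_r})\\
=\sum_{p\ge0}\frac1{p!}\sum_{T_1,\dots,T_p}n^{p-m}d_n(N-m+p)\,\E\psi\big(Z_{k_1}(A_1)\cdots Z_{k_r}(A_r)\big),
\end{multline*}
where the $T_i$ have even size at least $4$, and terms with some $|A_a|>k_a$ are omitted. The formula also holds for the expectation of a product of two traces $\tau_n^\eps(\cdots)\tau_n^\eps(\cdots)$, with $\psi$ split at the same place.
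\end{lem}

\begin{proof}
The trace of a word in the $\gamma_i$ vanishes unless each letter occurs an even number of times. In that case it is the product of $\eps(i,j)$ over the \emph{odd couples} $\{i,j\}$, those for which the number of ways to choose an occurrence of $j$ and a later occurrence of $i$ is odd.

Label the $p$ letters occurring at least four times by marks, in all $p!$ ways, and let $T_i$ be the set of factors containing the mark $i$. The other letters form an inhomogeneous pairing $\pi$ with $N-m$ chords. There are $\mathrm{cr}(\pi)+o(\pi)$ odd couples involving a chord, so averaging over their signs gives the summand of \eqref{eq-mixedwick}. Distinct letters can be assigned to the marks and chords in $n^{N-m+p}d_n(N-m+p)$ ways, and the normalization is $n^{-N}$. For two traces, both sides keep exactly those configurations in which each letter occurs an even number of times in each half.
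\end{proof}

We record two consequences of this description. First, suppose that every $T_i$ has two elements, and that $p_{ab}$ of them equal $\{a,b\}$. After averaging over $\eps$, a mark is just a labelled chord. Hence
\begin{equation}\label{eq-twomarks}
\E\psi\big(Z_{k_1}(A_1)\cdots Z_{k_r}(A_r)\big)=\sum_\pi q^{\mathrm{cr}(\pi)}\prod_{a<b}n_{ab}(n_{ab}-1)\cdots(n_{ab}-p_{ab}+1),
\end{equation}
where $\pi$ runs over the inhomogeneous pairings of all positions and has $n_{ab}$ chords between the factors $a$ and $b$.

Second, Lemma \ref{lem-moment} gives $\varphi_n(\bar X_j\bar X_{j'})=\delta_{j,j'}d_n(j)$ and $\varphi_n(X_{n,1}\bar X_j\bar X_{j+1})=d_n(j+1)[j+1]_q^{1/2}$. Since $\psi(Z_j(\{1\})^2)=j[j]_q!$ by \eqref{eq-twomarks}, it also gives
\[
\norm{X_{n,1}\bar X_j}_2^2=d_n(j+1)([j+1]_q+[j]_q)+\tfrac jn\,d_n(j).
\]
Therefore
\begin{multline}\label{eq-recur}
\big\|X_{n,1}\bar X_j-[j+1]_q^{1/2}\bar X_{j+1}-[j]_q^{1/2}\bar X_{j-1}\big\|_2^2\\
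=[j]_q\big(d_n(j+1)-2d_n(j)+d_n(j-1)\big)+\tfrac jn\,d_n(j)=O(j/n).
\end{multline}

From now on $k$ is a large parameter, and
\[
\bar Z_j(A)=k^{-|A|/2}Z_j(A)\big/\sqrt{[j]_q!}.
\]
The next bound loses a power of $k$, but it holds for any number of marks.

\begin{lem}\label{lem-crude}
If $k_1,\dots,k_r\le2k$ and the $T_i$ are nonempty of even size, then
\[
\big|\E\psi\big(\bar Z_{k_1}(A_1)\cdots\bar Z_{k_r}(A_r)\big)\big|\le C^{p+1}k^r,
\]
where $C$ depends only on $q$ and $r$. The same bound holds when $\psi$ is split in two.
\end{lem}

\begin{proof}
Let $L$ be the number of chords. As $m\le rp/2$, it suffices to bound $(1-q)^L|\E\psi(\prod_aZ_{k_a}(A_a))|$ by $C^{m+1}k^{r+m}$.

Suppose first that $q\ge0$, and regard the chords as letters. Each configuration has weight $q^{\#\text{odd couples}}$. Without the marks, the total weight is $\psi(\prod_aH^q_{k_a-|A_a|}(G))\le Ck^r(1-q)^{-L}$, since $|h_j|\le C(j+1)$ on $[-1,1]$. Now insert the marks one at a time. Summing over the positions of the mark $i$ multiplies the weight by
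\[
\E\prod_{a\in T_i}\big(1+\eta_{j^a_1}+\eta_{j^a_1}\eta_{j^a_2}+\cdots\big).
\]
Here $j^a_1,j^a_2,\dots$ are the letters already in the $a$-th word, which are distinct, and the $\eta_j$ are independent signs of mean $q$. If $\xi_t=\eta_{j^a_1}\cdots\eta_{j^a_t}$, then the $\xi_t-q\xi_{t-1}$ are bounded martingale differences whose sum is $(1-q)\sum_t\xi_t+O(1)$. By the inequalities of Azuma and H\"older the multiplier is at most $(Ck)^{|T_i|/2}$. This proves the claim for $q\ge0$.

For general $q$ fix the words. Their circles form $r+2m$ runs, possibly empty, of lengths $a_u$. As in \cite{ISV87}, group the pairings according to the numbers $n_{uu'}$ of chords between the runs. These numbers determine $o(\pi)$ and the number of crossings between chords with no common run. The other crossings are inversions. They produce a $q$-multinomial coefficient for each run and a factor $[n_{uu'}]_q!$ for each couple of runs. Thus a group contributes
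\[
(1-q)^{-L}\,\frac{\prod_u(q)_{a_u}}{\prod_{u<u'}(q)_{n_{uu'}}}\;q^E
\]
with an integer $E\ge0$ independent of $q$. We have $(|q|)_a\le(q)_a\le C(|q|)_a$. So, apart from the factor $(1-q)^{-L}$, the modulus of this contribution is at most $C^{r+2m}$ times its value at $|q|$, and the first case applies. Splitting $\psi$ only removes some of the groups.
\end{proof}

Put $x=\frac12\sqrt{1-q}\,G$. For a polynomial $f$ let $\partial_Af$ be the coefficient of $\prod_{i\in A}t_i$ in $f(x+\frac12\sqrt{1-q}\sum_it_ig_i)$. We write $\sum_{\rm ord}$ for the sum over all orderings $(i_1,\dots,i_p)$ of a set $A$ of size $p$. From $\sum_jz^jU_j(x)=(1-2zx+z^2)^{-1}$ we get
\begin{equation}\label{eq-dU}
\partial_AU_j=(1-q)^{p/2}\sum_{\rm ord}\ \sum_{a_0+\cdots+a_p=j-p}U_{a_0}(x)g_{i_1}U_{a_1}(x)\cdots g_{i_p}U_{a_p}(x).
\end{equation}

\begin{lem}\label{lem-derivative}
We have $\bar Z_j(A)=k^{-|A|/2}\partial_Ah_j$.
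\end{lem}

\begin{proof}
If $i$ does not occur in $v$, then $g_i\wick v=\wick{iv}$. By \eqref{eq-wickrec}, $G\wick v$ is $\wick{\circ v}$ plus the sum of the words obtained by deleting a circle, where a circle at position $t$ of $v$ has weight $q^{t-1}$. Hence
\[
GZ_j(A)+\sum_{i\in A}g_iZ_j(A\setminus\{i\})=Z_{j+1}(A)+[j]_qZ_{j-1}(A).
\]
The multilinear coefficients of $H^q_j(G+\sum_it_ig_i)$ satisfy the same recurrence with the same initial values.
\end{proof}

\section{Wick words of large degree and free Brownian motion}\label{sec-large}

\subsection{Norm estimates}

The constants in this subsection do not depend on $P$, $\eps$ or $k$. Put $\ell_v=\sqrt{1-q}\,\ell_q(v)\otimes1$ and $\ell=\ell_e$, so that $x=(\ell+\ell^*)/2$. For $\xi\in\ker\ell^*$ we have $\ell^*\ell^a\xi=(1-q^a)\ell^{a-1}\xi$. By induction on the tensor degree, $\mathcal K$ is the orthogonal sum of the spaces $\ell^a\ker\ell^*$, and $\norm{\ell^a\xi}^2=(q)_a\norm\xi^2$. The map $\ell^a\xi/\sqrt{(q)_a}\mapsto h_a\otimes\xi$ identifies $\mathcal K$ with $L^2(\mu)\otimes\ker\ell^*$ and $x$ with $\cos\theta$. In this way we regard continuous functions of $\theta\in[0,\pi]$ as operators, and we put $V=e^{\ii\theta}$.

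Let $E_a$ be the projection onto $\ell^a\ker\ell^*$, and let
\[
Q_a=\sum_{b\ge a}E_b,\qquad K=\sum_{a\ge0}(1+a)^{-4}E_a .
\]
The powers of $\ell$ are bounded above and below uniformly, and so are those of $\ell_v$ for every unit vector $v$. Moreover $Q_a=\ell^a(\ell^{*a}\ell^a)^{-1}\ell^{*a}$ and $Q_a\ell^t=\ell^tQ_{(a-t)_+}$.

\begin{lem}\label{lem-smooth}
\begin{enumerate}
\item We have $\sum_{t\in\mathbb Z}\norm{KV^tK}\le C$, and $\sum_{t\in\mathbb Z}\norm{KV^t\xi}^2\le C\norm\xi^2$ for $\xi\in\mathcal K$.
\item For $S\ne\emptyset$ and $a,j\ge0$,
\[
\big\|Q_a(\ell_{e_S}^j-q^{|S|j}\ell^j)\big\|\le C\varrho^a,\qquad\norm{Q_ag_SQ_a}\le C\varrho^a .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(1) We have $\norm{E_aV^tE_b}=|\int h_ah_be^{\ii t\theta}d\mu|$. The function $h_ah_bw$ vanishes at $0$ and $\pi$, and by \eqref{eq-hU} its $C^2$-norm in $\theta$ is $O((1+a)^2(1+b)^2)$. So the integral is $O((1+a)^2(1+b)^2/(1+t^2))$, which gives the first bound. It follows that the operator matrix $(KV^{t-t'}K)_{t,t'}$ is bounded, which is the second bound.

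(2) Write $e_S=\alpha e+v$ with $\alpha=q^{|S|}$ and $v\perp e$. Then $\ell^{*a}\ell_v=q^a\ell_v\ell^{*a}$, so $\norm{Q_a\ell_v}\le C|q|^a$. Since
\[
\ell_{e_S}^j-\alpha^j\ell^j=\sum_{t=0}^{j-1}\alpha^t\ell^t\ell_v\ell_{e_S}^{j-1-t},
\]
the first norm is at most $C\sum_{t\ge0}|q|^{\max(a,t)}\le C\varrho^a$. For the second, take $j=a$ and use $Q_ag_SQ_a=Q_a\ell_{e_S}^ag_S(\ell^{*a}\ell^a)^{-1}\ell^{*a}$.
\end{proof}

The operator $\bar Z_k(\emptyset)=h_k(x)$ has norm of order $k$. A suitable average over the degree removes this growth, even in the presence of marks.

\begin{prop}\label{prop-norm}
Let $k$ be large and $|A|=p\le\log k$. Suppose that $\beta(\theta)=\sum_{|j|\le\sqrt k}\beta_je^{2\ii j\theta}$ has real coefficients and that $|\beta(\theta)|\le M|\sin\theta|^{p+1}$. Then
\[
\Big\|\sum_j\beta_j\bar Z_{k+2j}(A)\Big\|\le CM(\log(p+3))^{Cp}.
\]
\end{prop}

\begin{proof}
By \eqref{eq-dU}, $\norm{\partial_AU_t}\le(Ck)^{2p+1}\le e^{C\log^2k}$ for $t\le2k$. By \eqref{eq-hU} we may therefore replace $h_{k+2j}$ in Lemma \ref{lem-derivative} by $\sum_{l\le k/4}c_lU_{k+2j-2l}$, with an exponentially small error. As $\sum_l|c_l|<\infty$, it suffices to bound $k^{-p/2}Y$, where
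\[
Y=\sum_j\beta_j\partial_AU_{t+2j},\qquad k/2\le t\le k .
\]
If $p=0$, then $Y=\operatorname{Im}(e^{\ii(t+1)\theta}\beta(\theta))/\sin\theta$ and $\norm Y\le M$.

Let $p\ge1$, $\eta=p/k$ and $z=(1-\eta)e^{\ii\omega}$. Put $R_\pm=(1-zV^{\pm1})^{-1}$ and
\[
R=R_++R_--1=(1-z^2)(1-2zx+z^2)^{-1}.
\]
By \eqref{eq-dU} and Cauchy's formula,
\begin{equation}\label{eq-cauchy}
Y=(1-q)^{p/2}\int_0^{2\pi}z^{p-t}\,\frac{\sum_j\beta_jz^{-2j}}{(1-z^2)^{p+1}}\,\sum_{\rm ord}Rg_{i_1}R\cdots g_{i_p}R\ \frac{d\omega}{2\pi}.
\end{equation}
The fraction is a Laurent polynomial with a pole of order at most $2\sqrt k$ at $0$, bounded by $M$ on the unit circle. By the maximum principle it is at most $2M$ for $|z|=1-\eta$. Also $|z|^{p-t}\le e^{2p}$. The sum over orderings is the average of $(\prod_i\varsigma_i)R(yR)^p$ over all signs $\varsigma_i$, where $y=\sum_{i\in A}\varsigma_ig_i$.

Put $\Gamma=K+\sqrt\eta$. Lemma \ref{lem-smooth}(1) gives $\norm{KR_\pm K}\le C$. Since $R_\pm$ is normal and $(1-|z|^2)R_\pm R_\pm^*=R_\pm+R_\pm^*-1$, we get $\norm{KR_\pm},\norm{R_\pm K}\le C\eta^{-1/2}$. Also $\norm{R_\pm}\le\eta^{-1}$. These bounds, together with Parseval's identity and Lemma \ref{lem-smooth}(1), yield
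\begin{equation}\label{eq-GRG}
\norm{\Gamma R\Gamma}\le C,\qquad\int_0^{2\pi}\big(\norm{\Gamma R\xi}^2+\norm{\Gamma R^*\xi}^2\big)d\omega\le C\norm\xi^2 .
\end{equation}

Next let $b$ be the least integer with $p\varrho^{b/2}\le1$. By Lemma \ref{lem-smooth}(2),
\[
\norm{Q_ayQ_a}\le Cp\varrho^a,\qquad\norm{yQ_b}^2\le p+Cp^2\varrho^b\le Cp .
\]
For $a\ge b$ it follows that $\norm{E_ayQ_a\Gamma^{-1}}\le C\varrho^{a/2}\sqrt k$. For $a<b$ we split $Q_a=(Q_a-Q_b)+Q_b$ and bound the same norm by $p(1+b)^4+C\sqrt k$. Since $y=\sum_a(E_ayQ_a+Q_{a+1}yE_a)$, we obtain
\[
\norm{\Gamma^{-1}y\Gamma^{-1}}\le2\sum_a(1+a)^4\norm{E_ayQ_a\Gamma^{-1}}\le C(1+b)^9\sqrt k .
\]
Hence
\[
|\la R(yR)^p\xi,\xi'\ra|\le\big(C(1+b)^9\sqrt k\big)^p\norm{\Gamma R\xi}\,\norm{\Gamma R^*\xi'} .
\]
We insert this in \eqref{eq-cauchy} and use \eqref{eq-GRG} and $1+b\le C\log(p+3)$.
\end{proof}

A \emph{cutoff} is a smooth, even, $\pi$-periodic function $\phi$ with $0\le\phi\le1$ which vanishes near $0$.

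\begin{lem}\label{lem-cutoff}
For every cutoff $\phi$ there are real even trigonometric polynomials $\phi_k=\sum_{|j|\le\sqrt k}\beta_j(k)e^{2\ii j\theta}$ which converge to $\phi$ in $C^\infty$ and have the following property. For each $s\ge0$ there is $C$ such that $|\phi_k^{(s)}(\theta)|\le(C|\sin\theta|)^{p+1}$ for all large $k$ and all $0\le p\le\log k$.
\end{lem}

\begin{proof}
Let $N=\lceil\log k\rceil$ and $f=\phi/\sin^{2N}\theta$. Then $\norm f_{C^M}\le C_Mk^c$ for all $M$, with $c$ independent of $M$. So the Fourier sum $f_k$ of $f$ over $|j|\le\sqrt k/2$ satisfies $\norm{f-f_k}_{C^s}=O(k^{-1})$ for each $s$. Take $\phi_k=f_k\sin^{2N}\theta$. Then $|(\phi_k-\phi)^{(s)}|\le o(1)|\sin\theta|^{2N-s}$. Finally, $\phi^{(s)}$ obeys the required bound because $|\sin\theta|$ is bounded below on its support.
\end{proof}

From now on $\beta_j=\beta_j(k)$, constants may depend on $\phi$, and
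\[
Z^\phi(A)=\sum_j\beta_j\bar Z_{k+2j}(A).
\]
The sequence $(\beta_j)_j$ converges in $\ell^1$ to the sequence of Fourier coefficients of $\phi$. By Proposition \ref{prop-norm}, for each fixed $s\ge0$ and large $k$,
\begin{equation}\label{eq-bounded}
\Big\|\sum_jj^s\beta_j\bar Z_{k+2j}(A)\Big\|\le C(\log(p+3))^{Cp},\qquad|A|\le p\le\log k .
\end{equation}

\subsection{The limit of large degree}

In this subsection $P$ and $\eps$ are fixed and $k\to\infty$. Let $(S_i)_{i\ge1}$ be free Brownian motions on $\mathbb R$, free from each other, with increments $S_i(I)$. Let $(\mathcal M,\tau)$ be the crossed product of their algebra by the unit translation. Thus there is a unitary $u\in\mathcal M$ with $uS_i(I)u^*=S_i(I+1)$, and $\tau(yu^l)=\delta_{l,0}\tau(y)$ for $y$ in the algebra of the $S_i$. For a bounded interval $I$ put
\[
D_i(I)=k^{-1/2}\sum_{t\in kI\cap\mathbb Z}V^tg_iV^{-t}.
\]

\begin{lem}\label{lem-clt}
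Each $D_i(I)$ is bounded uniformly in $k$ and asymptotically commutes in norm with each $f\in C[0,\pi]$. The joint $*$-moments of $D_i(I)$, $V^k$ and $f$ converge to those of $\sigma\otimes S_i(I)$, $1\otimes u$ and $f\otimes1$ in $L^\infty(\mu)\otimes\mathcal M$.
\end{lem}

\begin{proof}
Let $b=\lceil\log^2k\rceil$ and $Q=Q_b$. Define $D_i^+(I)$ like $D_i(I)$, with $g_iQ$ in place of $g_i$. By Lemma \ref{lem-smooth}(1),
\begin{equation}\label{eq-Qperp}
\sum_t\|Q^\perp V^t\xi\|^2\le Cb^8\norm\xi^2 .
\end{equation}
Since $g_i=g_iQ+Qg_i-Qg_iQ+Q^\perp g_iQ^\perp$, this and Lemma \ref{lem-smooth}(2) give
\begin{equation}\label{eq-split}
\norm{D_i(I)-D_i^+(I)-D_i^+(I)^*}\le C\sqrt k\,\varrho^b+Cb^8k^{-1/2}\to0 .
\end{equation}

By \eqref{eq-normal}, $h_m(x)=\sum_{l+l'=m}\alpha_{l,l'}\ell^l\ell^{*l'}$. Lemma \ref{lem-smooth}(2) gives
\[
Qg_i\ell^l\ell^{*l'}g_jQ=Q\ell_{e_{\{i\}}}^l\,g_ig_j\,\ell_{e_{\{j\}}}^{*l'}Q=q^m\,Q\ell^lg_ig_j\ell^{*l'}Q+O(\varrho^b).
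\]
For $i\ne j$ the main term has norm at most $C|q|^m\varrho^{(b-m)_+}\le C\varrho^b$. In the same way $Qg_i\ell^m\Omega=q^mQ\ell^mg_i\Omega+O(\varrho^b)=O(\varrho^b)$, because $g_i\Omega\in\ker\ell^*$. Now expand a polynomial $f$ of degree $M$ with $|f|\le2$ on $[-1,1]$ in the basis $(h_m)$. We find that both
\[
Qg_if(x)g_jQ-\delta_{i,j}Q(\Pi f)Q\qquad\text{and}\qquad Qg_if(x)\Omega
\]
have norm $O((M+1)^2\varrho^b)$. For $|d|\le Ck$ the function $e^{\ii d\arccos x}$ is $\frac12$-H\"older with constant $O(k)$. By Jackson's theorem it is within $O(k^{-2})$ of a polynomial of degree $k^6$. As $\Pi$ contracts the supremum norm, we get, uniformly in $|d|\le Ck$,
\begin{equation}\label{eq-QVQ}
Qg_iV^dg_jQ=\delta_{i,j}Q\Pi_dQ+O(k^{-2}),\qquad Qg_iV^d\Omega=O(k^{-2}).
\end{equation}
Thus
\[
D_i^+(I)^*D_j^+(I')=\frac{\delta_{i,j}}k\sum_{t\in kI,\ t'\in kI'}V^tQ\,\Pi_{t'-t}\,QV^{-t'}+O(k^{-1}).
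\]
For each value $d$ of $t'-t$, deleting the two projections costs $O(b^4k^{-1/2}\norm{\Pi_d}_\infty)$ by \eqref{eq-Qperp} and the Cauchy--Schwarz inequality. So \eqref{eq-sigma} gives
\begin{equation}\label{eq-toeplitz}
D_i^+(I)^*D_j^+(I')\to\delta_{i,j}\,|I\cap I'|\,\sigma^2\qquad\text{in norm}.
\end{equation}
In particular $D_i^+(I)$ and $D_i(I)$ are bounded.

Clearly $V^kD_i^+(I)V^{-k}=D_i^+(I+1)$ and $\|VD_i^+(I)V^{-1}-D_i^+(I)\|\le2k^{-1/2}$. Trigonometric polynomials are dense in $C[0,\pi]$. Hence $D_i^+(I)$ asymptotically commutes with every $f$, and by \eqref{eq-QVQ} we have $D_i^+(I)^*fV^{lk}\Omega\to0$ for fixed $l$. Also $\psi(fV^{lk})\to\delta_{l,0}\int f\,d\mu$.

Given a monomial, substitute \eqref{eq-split}, move the functions and the powers of $V^k$ to the right, and remove each adjacent couple $D^{+*}D^+$ by \eqref{eq-toeplitz}. A remaining term which starts with $D^+$, or whose last $D$-factor is $D^{+*}$, has vanishing limit. The same rules, applied to free creation operators, compute the claimed limiting moment.
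\end{proof}

For $|A|=p$ define the free Wick product $\I(A)$ and the element $J(A)$ by
\begin{gather*}
\I(A)=\sum_{\rm ord}\int_{0<t_1<\cdots<t_p<1}dS_{i_1}(t_1)\cdots dS_{i_p}(t_p),\\
J(A)=\frac{\ii^{-p}\,\I(A)u+\ii^p\,u^*\I(A)^*}{\sqrt2},
\end{gather*}
with $\I(\emptyset)=1$. Then $\norm{\I(A)}_2=1$, and $\norm{J(A)}\le\sqrt2(p+1)$ by \eqref{eq-boz}.

\begin{prop}\label{prop-limit}
The joint moments of $x$ and $(Z^\phi(A))_{A\subset P}$ converge to those of $\cos\theta\otimes1$ and $(\phi w^{-1/2}\otimes J(A))_{A\subset P}$.
\end{prop}

\begin{proof}
Fix an ordering of $A$, and let $p=|A|$. For a finite sum $F=\sum f_0\otimes\cdots\otimes f_p$ of continuous functions put $F^\#=\sum f_0g_{i_1}f_1\cdots g_{i_p}f_p$. By \eqref{eq-mixedwick}, we may replace $g_ih_m(x)g_i$ by $q^mh_m(x)$ under $\psi$ if the mark $i$ occurs nowhere else. So we may replace $g_ifg_i$ by $\Pi f$. Doing this $p$ times gives
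\begin{equation}\label{eq-L2}
\|F^\#\|_2^2=\int|F|^2\prod_{l=1}^p\Pi(\theta_{l-1},\theta_l)\,d\mu^{\otimes(p+1)}\le C\int_{[0,\pi]^{p+1}}|F|^2\prod_{l=0}^p\sin^2\theta_l\,d\theta .
\end{equation}
Let $F_t=\sum_{a_0+\cdots+a_p=t-p}\prod_lU_{a_l}(\cos\theta_l)$ be the kernel in \eqref{eq-dU}. Orthogonality of the sines shows that $k^{-p/2}\norm{\partial_AU_t}_2\le C$ for $t\le2k$.

Now let $t-k$ be fixed and put $\Phi=\sum\prod_le^{\ii a_l\theta_l}$, summed over $a_0,\dots,a_p\ge1$ with total $t+1$. Then
\[
F_t\prod_{l=0}^p(2\ii\sin\theta_l)=\sum_{\varsigma\in\{\pm1\}^{p+1}}\varsigma_0\cdots\varsigma_p\,\Phi(\varsigma_0\theta_0,\dots,\varsigma_p\theta_p).
\]
On the torus $\norm\Phi_2^2=O(k^p)$, while $\|(e^{\ii\theta_l}-e^{\ii\theta_{l-1}})\Phi\|_2^2=O(k^{p-1})$ by telescoping. So the bounded measures $k^{-p}|\Phi|^2d\theta$ concentrate on the diagonal.

Let $0\le\chi\le1$ be continuous with compact support in $(0,\pi)$. If the signs $\varsigma_l$ are not all equal, the points $(\varsigma_l\theta_l)_l$ with $\theta\in[0,\pi]^{p+1}$ and $\theta_0\in\operatorname{supp}\chi$ stay away from the diagonal. After multiplication by $\chi(\theta_0)$, such terms are negligible in \eqref{eq-L2}. In the two other terms we may replace every $\sin\theta_l$ by $\sin\theta_0$, since $\chi(\theta_0)(\prod_l\sin\theta_l/\sin^{p+1}\theta_0-1)$ is continuous and vanishes on the diagonal. Hence, up to $o(1)$ in $L^2$,
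\[
k^{-p/2}\chi\,\partial_AU_t=\frac{\chi\,\sigma^{-p}}{2\ii\sin\theta}\Big(\ii^{-p}\,\I_tV^{t+1}-\ii^p\,V^{-t-1}\I_t^*\Big),
\]
where
\[
\I_t=k^{-p/2}\sum_{\rm ord}\ \sum_{0<t_1<\cdots<t_p\le t}(V^{t_1}g_{i_1}V^{-t_1})\cdots(V^{t_p}g_{i_p}V^{-t_p}).
\]

Divide $(0,1]$ into equal intervals $I_1,\dots,I_M$ and put
\[
\I^M=\sum_{\rm ord}\sum_{l_1<\cdots<l_p}D_{i_1}(I_{l_1})\cdots D_{i_p}(I_{l_p}).
\]
By \eqref{eq-L2} and Parseval's identity, $\limsup_k\|\I_t-\I^M\|_2^2\le C/M$. We now sum over $t=k+2j-2l$, using Lemma \ref{lem-derivative} and \eqref{eq-hU}. The coefficients converge in $\ell^1$, and $\I^M$ asymptotically commutes with $V$. Therefore
\begin{equation}\label{eq-approx}
\limsup_k\Big\|\chi Z^\phi(A)-\chi\sigma^{-p}\big(\zeta\,\ii^{-p}\I^MV^k+\bar\zeta\,\ii^pV^{-k}(\I^M)^*\big)\Big\|_2\le C_\chi M^{-1/2},
\end{equation}
where $\zeta=\phi(\theta)c(\theta)e^{\ii\theta}/(2\ii\sin\theta)$. By \eqref{eq-c}, $|\zeta|=\phi/\sqrt{2w}$.

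By Lemma \ref{lem-clt}, $\I^M$ converges in $*$-moments to $\sigma^p$ times a Riemann sum for $\I(A)$. By \eqref{eq-boz} these sums converge in norm to $\I(A)$ as $M\to\infty$. Hence, for every even $s$, the limiting $L^s$-norms of the approximants in \eqref{eq-approx} are bounded uniformly in $M$. Also $Z^\phi(A)$ is bounded, by \eqref{eq-bounded}. By H\"older's inequality the error in \eqref{eq-approx} tends to $0$ in every $L^s$, $s<\infty$, as $k\to\infty$ and then $M\to\infty$.

Finally let $\chi$ increase to $1$, using $\|(1-\chi)Z^\phi(A)\|_s\le C\norm{1-\chi}_s$. We conclude that the $Z^\phi(A)$ converge jointly with $x$ to $\zeta\otimes\ii^{-p}\I(A)u$ plus its adjoint. The phase of $\zeta$ does not depend on $A$. It does not affect the moments, because $u\mapsto e^{\ii\alpha}u$ extends to a trace preserving automorphism fixing the $S_i$.
\end{proof}

\section{Weighted graphs on hypercubes and their limit distributions}\label{sec-main}

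Fix $r$ and commuting variables $t_{ab}=t_{ba}$, $1\le a<b\le r$. Define a linear functional by
\[
\Lf\Big(\prod_{a<b}t_{ab}^{p_{ab}}\Big)=\tau\big(J(A_1)\cdots J(A_r)\big),
\]
where all the sets $T_i$ have two elements and $p_{ab}$ of them equal $\{a,b\}$. These values grow at most polynomially in the degree. So $\Lf$ extends to entire functions through their Taylor series.

\begin{lem}\label{lem-L}
\begin{enumerate}
\item $\Lf\big((\sum_{b\ne a}t_{ab}-1)f\big)=0$ for every $a$ and every entire $f$.
\item $\Lf\big(\exp(\frac\lambda2\sum_{a<b}t_{ab}^2)\big)=e^{\lambda r/4}\,\E W_\lambda^r$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) We may assume that $f$ is a monomial. By \eqref{eq-twomarks}, adding a mark with $T_i=\{a,b\}$ and summing over $b$ multiplies $\E\psi(\prod_l\bar Z_{k_l}(A_l))$ by $(k_a-|A_a|)/k$. Put $k_l=k+2j_l$ and sum against $\beta_{j_1}\cdots\beta_{j_r}$ for a cutoff $\phi\ne0$. By \eqref{eq-bounded} with $s=0,1$, the multiplier can be replaced by $1$ with an error $O(1/k)$. Now apply Proposition \ref{prop-limit}.

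(2) In each $J(A_a)$ choose the term with $u$ or the term with $u^*$, and call the factor positive or negative accordingly. Only choices with equally many factors of each sign contribute. Move the unitaries to the right. The $a$-th factor becomes an integral over increasing or decreasing times in an interval $[l_a,l_a+1]$. The powers of $\ii$ multiply to $1$, since all $p_{ab}$ are even.

The monomial $\prod t_{ab}^{2m_{ab}}$ has coefficient $\prod(\lambda/2)^{m_{ab}}/m_{ab}!$. In the free Wick formula its marks can be assigned to the chords in $\prod(2m_{ab})!$ ways. The product of these two numbers is $\prod\lambda^{m_{ab}}(2m_{ab}-1)!!$. So for each choice of signs we obtain a sum over the following data:
\begin{itemize}
\item an inhomogeneous non-crossing pairing $\pi$ of $r$ consecutive groups of points;
\item for each $a<b$, a perfect matching of the chords joining the groups $a$ and $b$.
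\end{itemize}
The weight is $\lambda^{|\pi|/2}$ times the volume of the admissible assignments of times to chords.

The matchings induce a pairing $\pi_a$ of the $a$-th group. Let $\{y<y'\}\in\pi_a$. Since $\pi$ is non-crossing and inhomogeneous, it maps $[y,y']$ by a reflection onto $[\pi(y'),\pi(y)]$. In an indecomposable block every gap between neighbors is covered by such an interval. Hence $\pi$ reflects each block of $\pi_a$ into a block of some $\pi_b$, and by symmetry onto it. As a block has at least two points, the volume is zero unless the factors $a,b$ have opposite signs and $l_a=l_b$.

The data thus amount to an inhomogeneous non-crossing pairing of blocks, with an indecomposable pairing attached to each couple of blocks. Fix the first and last times $s<t$ of such a couple. Integrating over its other times and summing over the attached pairing gives $\nu_\lambda(t-s)$. The result is the free Wick formula for the product of the factors $u^{l_a}F_\lambda u^{-l_a}$ or their adjoints, because the noises $u^l\mathsf cu^{-l}$ are free. Summing over the signs proves (2).
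\end{proof}

\begin{lem}\label{lem-W}
The variable $W_\lambda$ is symmetric with variance $1$, and
\[
\E W_\lambda^4=\frac32+\frac\lambda2\int_0^1e^{-2\lambda t(1-t)}dt .
\]
Its law is the arcsine law for $\lambda=0$ and tends to the semicircle law as $\lambda\to\infty$.
\end{lem}

\begin{proof}
Symmetry follows from $u\mapsto-u$, and $F_0=1$. Decomposing pairings into blocks gives $\norm{F_\lambda}_2^2=\sum_m\lambda^m(2m-1)!!/(2m)!=e^{\lambda/2}$, so the variance is $1$. The term $j=1$ of $F_\lambda$ is circular with squared $L^2$-norm $\sum_m\lambda^m\kappa_m/(2m)!$. This is $(1-o(1))e^{\lambda/2}$ as $\lambda\to\infty$, because
\[
(2m-1)!!-\kappa_m\le\sum_{0<j<m}(2j-1)!!\,(2m-2j-1)!!=o((2m-1)!!).
\]
So $e^{-\lambda/4}F_\lambda u$ is close in $L^2$ to a circular element, which gives the semicircle law.

By freeness, $\E W_\lambda^4=1+\frac12e^{-\lambda}\tau(F_\lambda F_\lambda^*F_\lambda F_\lambda^*)$. We compute the last trace from the data in the preceding proof. Suppose there are $2i$ chords of types $14$ and $23$, and $2j$ chords of types $12$ and $34$. The times of the first kind must precede those of the second kind. So the trace equals
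\[
\sum_{i,j\ge0}\frac{\lambda^{i+j}}{i!\,j!}\binom{2i+2j}{2i}^{-1}=e^\lambda+\int_0^12\lambda t\,e^{\lambda t^2+\lambda(1-t)^2}dt,
\]
where we used $\binom{2i+2j}{2i}^{-1}=\int_0^12i\,t^{2i-1}(1-t)^{2j}dt$ for $i\ge1$. It remains to symmetrize under $t\mapsto1-t$.
\end{proof}

We return to the graphs. For a cutoff $\phi$ put
\[
x_n=\tfrac12\sqrt{1-q}\,X_{n,1},\qquad B_n=\sum_j\beta_j\bar X_{k+2j}.
\]

\begin{prop}\label{prop-B}
Suppose that $k\to\infty$ and $k^2/n\to\lambda<\infty$. Let $\mathcal Q_n$ be a product, in any fixed order, of $r$ factors $B_n$ and $r'$ factors $x_n$. Then
\[
\tau_n^\eps(\mathcal Q_n)\to\Lambda\,e^{-\lambda r/4}\,\E W_\lambda^r\quad\text{in probability},\qquad\Lambda=\int\cos^{r'}\!\theta\ \phi^rw^{-r/2}d\mu .
\]
The expectations converge to the same limit.
\end{prop}

\begin{proof}
If $rk+r'$ is odd, the trace and the claimed limit are both zero. So let $rk+r'=2N$. By Lemma \ref{lem-moment},
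\[
\varphi_n(\mathcal Q_n)=\sum_p\frac1{p!}\sum_{T_1,\dots,T_p}\ \prod_{i=1}^pn\Big(\frac kn\Big)^{|T_i|/2}\sum_{j_1,\dots,j_r}\beta_{j_1}\cdots\beta_{j_r}\,d_n(N'+\textstyle\sum_aj_a)\,\E\psi(\cdots).
\]
Here $N'=N-m+p$, and the dots stand for the product of the corresponding factors $\bar Z_{k+2j_a}(\cdot)$ and $\frac12\sqrt{1-q}\,\bar Z_1(\cdot)$. The number $n(k/n)^{|T_i|/2}$ tends to $\lambda$ if $|T_i|=4$ and to $0$ otherwise. By Lemma \ref{lem-crude}, the terms with $p>\log k$ contribute at most $k^{r+r'}\sum_{p>\log k}C^{p+1}/p!$, which tends to $0$.

For $p\le\log k$ we remove the dependence of $d_n$ on the $j_a$. The forward difference of $d_n$ is $\nabla d_n(y)=-(y/n)d_n(y)$. By induction $\nabla^ld_n(y)$ is $d_n(y)$ times a fixed linear combination of monomials $y^a/n^b$ with $2b-a\ge l$. So $\nabla^ld_n(y)=O(k^{-l})$ for $0\le y\le Ck$. For $|j|\le r\sqrt k$ and fixed $L$, Newton's formula gives
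\[
d_n(N'+j)=d_n(N')+\sum_{l=1}^{L-1}\binom jl\nabla^ld_n(N')+O(k^{-L/2}).
\]
With $L=2(r+r')+2$, the remainder contributes $O(1/k)$ by Lemma \ref{lem-crude}. For the terms with $l\ge1$ we expand $\binom{j_1+\cdots+j_r}l$ in monomials and use \eqref{eq-bounded}. They contribute $O(1/k)$ as well, because
\[
\sum_pC^p(\log(p+3))^{Cp}/p!<\infty .
\]
The same series dominates the main term, so we may pass to the limit for each fixed $p$.

We have $d_n(N')\to e^{-\lambda r^2/8}$. A term in which a factor $x_n$ carries a mark tends to $0$, since $\bar Z_1(\{i\})=k^{-1/2}g_i$. Proposition \ref{prop-limit} applies to the other terms, for each of the finitely many choices of $\eps$ on $P$. In the free Wick formula, a mark lying in four factors splits in three ways into two marks lying in two factors each. Hence
\begin{gather*}
\varphi_n(\mathcal Q_n)\to\Lambda\,e^{-\lambda r^2/8}\Lf(e^{\lambda D}),\\
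D=\sum_{a<b<c<d}(t_{ab}t_{cd}+t_{ac}t_{bd}+t_{ad}t_{bc}).
\end{gather*}
With $\Sigma=\sum_{a<b}t_{ab}$ we have the identity
\[
2D=\Sigma^2-\sum_a\Big(\sum_{b\ne a}t_{ab}\Big)^2+\sum_{a<b}t_{ab}^2 .
\]
By Lemma \ref{lem-L}(1), under $\Lf$ we may replace $\Sigma$ by $r/2$ and $D$ by $r^2/8-r/2+\frac12\sum t_{ab}^2$. By Lemma \ref{lem-L}(2) the limit is $\Lambda e^{-\lambda r/4}\E W_\lambda^r$.

The same argument applies to $\E[\tau_n^\eps(\mathcal Q_n)^2]$, using the versions of Lemmas \ref{lem-moment} and \ref{lem-crude} for two traces. A set $T_i$ of size four now lies in one half or has two elements in each half. With primes denoting a second set of variables, the limit is
\[
\Lambda^2e^{-\lambda(2r)^2/8}(\Lf\otimes\Lf)\big(e^{\lambda(D+D'+\Sigma\Sigma')}\big)=\big(\Lambda\,e^{-\lambda r^2/8}\Lf(e^{\lambda D})\big)^2 .
\]
Since $\tau_n^\eps(\mathcal Q_n)$ is real, its variance tends to $0$.
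\end{proof}

We can now prove the main result.

\begin{thm}\label{thm-main}
Let $-1<q<1$, and let $k=k(n)\to\infty$ with $k^2/n\to\lambda\in[0,\infty)$. Then the eigenvalue distribution of $\widehat X_{n,k}$ converges weakly in probability to the law of $W_\lambda/\sqrt{w(\Theta)}$. More generally, for continuous functions $f_a,\tilde f_a$ on $\mathbb R\cup\{\infty\}$,
\[
\tau_n^\eps\Big(\prod_{a=1}^rf_a(X_{n,1})\tilde f_a(\widehat X_{n,k})\Big)\longrightarrow\E\prod_{a=1}^rf_a\Big(\frac{2\cos\Theta}{\sqrt{1-q}}\Big)\tilde f_a\Big(\frac{W_\lambda}{\sqrt{w(\Theta)}}\Big)
\]
in probability.
\end{thm}

\begin{proof}
By Proposition \ref{prop-B}, the joint moments of $(x_n,e^{\lambda/4}B_n)$ converge in probability to those of the bounded commuting variables $\cos\Theta$ and $\phi(\Theta)W_\lambda/\sqrt{w(\Theta)}$. Polynomial approximation and H\"older's inequality extend this to products of bounded continuous functions of the two matrices.

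It remains to remove the cutoff. All norms below refer to $\varphi_n$. By \eqref{eq-recur},
\[
\norm{2x_n\bar X_j-\bar X_{j+1}-\bar X_{j-1}}_2\to0\qquad\text{when $j-k$ is fixed}.
\]
Let $\mathsf T_j(\cos\theta)=\cos j\theta$. For fixed $j$, the difference $\bar X_{k+j}+\bar X_{k-j}-2\mathsf T_j(x_n)\bar X_k$ is a finite sum of these errors multiplied by fixed polynomials in $x_n$. So it tends to $0$ in $L^1$. Write $\phi=\sum_j\hat\phi_je^{2\ii j\theta}$ and $P_M=\sum_{|j|\le M}\hat\phi_j\mathsf T_{2|j|}$. Since $\norm{\bar X_j}_2\le1$ for all $j$,
\[
\limsup_n\norm{B_n-\bar X_k}_1\le\sum_{|j|>M}|\hat\phi_j|+\lim_n\norm{P_M(x_n)-1}_2 .
\]
Letting $M\to\infty$ and using $d_n(k)\to e^{-\lambda/2}$, we get
\[
\limsup_n\big\|e^{\lambda/4}B_n-\widehat X_{n,k}\big\|_1\le e^{\lambda/4}\norm{1-\phi}_{L^2(\mu)} .
\]
By density we may assume that each $\tilde f_a$ is a polynomial in $(t\pm\ii)^{-1}$. The resolvent identity then gives $\|\tilde f_a(y)-\tilde f_a(y')\|_1\le C\norm{y-y'}_1$ for self-adjoint $y,y'$. We finish by letting $\phi$ increase to $1$ on $(0,\pi)$.
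\end{proof}

\begin{cor}\label{cor-main}
Let $-1<q<1$. Let $\mu_{n,k}$ be the eigenvalue distribution of $\widehat X_{n,k}$, let $\mu_k$ be the law of $H^q_k(G_q)/\sqrt{[k]_q!}$, and let $d_L$ be the L\'evy distance. For integers $1\le k_n\le n$,
\[
\max_{1\le k\le k_n}\E\,d_L(\mu_{n,k},\mu_k)\to0\qquad\text{if and only if}\qquad k_n/\sqrt n\to0 .
\]
\end{cor}

\begin{proof}
By \eqref{eq-hU}, $h_k(\cos\theta)-\operatorname{Im}(c(\theta)e^{\ii(k+1)\theta})/\sin\theta\to0$ on $(0,\pi)$. By \eqref{eq-c} and the Riemann--Lebesgue lemma, $\mu_k$ converges to the law of $W_0/\sqrt{w(\Theta)}$.

Suppose that $k_n=o(\sqrt n)$. Passing to subsequences, we may assume that the maximizing $k$ is constant or tends to infinity. In the first case $X_{n,k}\to H^q_k(G_q)$ in moments for almost every $\eps$ by \cite{LO12}, and $d_n(k)\to1$. In the second case we use Theorem \ref{thm-main} with $\lambda=0$, whose proof applies along any subsequence of $n$.

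Otherwise, along a subsequence we can choose $k\le k_n$ with $k^2/n\to\lambda\in(0,\infty)$. It suffices to show that $W_\lambda/\sqrt{w(\Theta)}$ and $W_0/\sqrt{w(\Theta)}$ have different laws. For $0<s<2$ we have $0<\int w^{-s/2}d\mu<\infty$. So equality of the laws would give $\E|W_\lambda|^s=\E|W_0|^s$ for these $s$, and by analyticity for $s=4$. This contradicts Lemma \ref{lem-W}.
\end{proof}

\begin{rem}{\rm
\begin{enumerate}
\item Since $w$ is comparable to $\sin^2\theta$, the limit in Theorem \ref{thm-main} has infinite fourth moment. So the convergence in moments of \cite{LO12} cannot persist in this range. We have not proved almost sure convergence for growing $k$.
\item The theorem of \cite{LO12} also involves the matrices $Y_{n,k}$ given by $[k+1]_qY_{n,k}=X_{n,k+1}X_{n,1}-X_{n,k+2}$. By \eqref{eq-recur}, $\norm{Y_{n,k}-X_{n,k}}_2^2=O(k/n)\,[k]_q!$. So their difference from $X_{n,k}$ remains negligible in $L^2$ throughout the range of Theorem \ref{thm-main}.
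\item Lemma \ref{lem-W} suggests that for $\sqrt n\ll k\ll n$ the theorem holds with a semicircular variable in place of $W_\lambda$. Our estimates are not uniform in $\lambda$, and we leave this open.
\end{enumerate}
}\end{rem}

\begin{thebibliography}{99}

\bibitem{ALV02} L. Accardi, Y. G. Lu and I. Volovich, \emph{Quantum Theory and Its Stochastic Limit}, Springer, 2002.

\bibitem{ABDF} J. Andries, F. Benatti, M. De Cock and M. Fannes, \emph{Multi-time correlations in relaxing quantum dynamical systems}, arXiv:quant-ph/9811064.

\bibitem{AG16} O. Arizmendi and T. Gaxiola, \emph{On the spectral distributions of distance-$k$ graph of free product graphs}, arXiv:1601.04752.

\bibitem{BKNPW26} A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti and R. Wang, \emph{Convergence of Kikuchi matrices to $\Gamma$-independent and $q$-Gaussian limits}, arXiv:2610.02008.

\bibitem{Bi97} P. Biane, \emph{Free hypercontractivity}, Comm. Math. Phys. \textbf{184} (1997), 457--474.

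\bibitem{BiS98} P. Biane and R. Speicher, \emph{Stochastic calculus with respect to free Brownian motion and analysis on Wigner space}, Probab. Theory Related Fields \textbf{112} (1998), 373--409.

\bibitem{BKS97} M. Bo\.zejko, B. K\"ummerer and R. Speicher, \emph{$q$-Gaussian processes: non-commutative and classical aspects}, Comm. Math. Phys. \textbf{185} (1997), 129--154.

\bibitem{BS91} M. Bo\.zejko and R. Speicher, \emph{An example of a generalized Brownian motion}, Comm. Math. Phys. \textbf{137} (1991), 519--531.

\bibitem{CC26} M. Caspers and E. Chen, \emph{Strongly convergent matrix models for $q$-Gaussian algebras}, arXiv:2607.15100.

\bibitem{EP03} E. G. Effros and M. Popa, \emph{Feynman diagrams and Wick products associated with $q$-Fock space}, Proc. Natl. Acad. Sci. USA \textbf{100} (2003), 8629--8633.

\bibitem{EH88} A. J. van Es and R. Helmers, \emph{Elementary symmetric polynomials of increasing order}, Probab. Theory Related Fields \textbf{80} (1988), 21--35.

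\bibitem{HLO13} Y. Hibino, H. H. Lee and N. Obata, \emph{Asymptotic spectral distributions of distance $k$-graphs of Cartesian product graphs}, arXiv:1304.1236.

\bibitem{HO07} A. Hora and N. Obata, \emph{Quantum Probability and Spectral Analysis of Graphs}, Springer, 2007.

\bibitem{Is05} M. E. H. Ismail, \emph{Classical and Quantum Orthogonal Polynomials in One Variable}, Cambridge University Press, 2005.

\bibitem{ISV87} M. E. H. Ismail, D. Stanton and G. Viennot, \emph{The combinatorics of $q$-Hermite polynomials and the Askey--Wilson integral}, European J. Combin. \textbf{8} (1987), 379--392.

\bibitem{Ka66} T. Kato, \emph{Wave operators and similarity for some non-selfadjoint operators}, Math. Ann. \textbf{162} (1966), 258--279.

\bibitem{LO12} H. H. Lee and N. Obata, \emph{Distance $k$-graphs of hypercube and $q$-Hermite polynomials}, arXiv:1208.3792.

\bibitem{Ma99} P. Major, \emph{The limit behavior of elementary symmetric polynomials of i.i.d. random variables when their order tends to infinity}, Ann. Probab. \textbf{27} (1999), 1980--2010.

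\bibitem{MS82} T. F. M\'ori and G. J. Sz\'ekely, \emph{Asymptotic behaviour of symmetric polynomial statistics}, Ann. Probab. \textbf{10} (1982), 124--131.

\bibitem{NS06} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.

\bibitem{Ob12} N. Obata, \emph{Asymptotic spectral distributions of distance $k$-graphs of large-dimensional hypercubes}, Banach Center Publ. \textbf{96} (2012).

\bibitem{Sp92} R. Speicher, \emph{A non-commutative central limit theorem}, Math. Z. \textbf{209} (1992), 55--66.

\end{thebibliography}

\end{document}
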